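\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=2cm, bottom=2cm]{geometry}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\e}{\varepsilon}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Trajectories and extremes of partial sums of negatively dependent linear processes with hard tapered innovations and tapered filters
\footnotetext[0]{\textit{MSC 2020 subject classifications}. Primary 60F17, secondary 60G70, 60G22.}
\footnotetext[0]{\textit{Key words and phrases}. Linear processes, tapered Pareto distribution, negative dependence, tightness, extreme values.}}
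\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partial sums of a linear process whose Pareto innovations of index $0<\alpha<2$ are tapered at the level $n^{\gamma}$, $0<\alpha\gamma<1$ (hard tapering), and whose filter $a_j\sim j^{-\beta}$, $1<\beta<3/2$, $\sum a_j=0$, is cut at the lag $cn^{\gamma_1}$. Their finite-dimensional distributions are known to be asymptotically Gaussian. We prove that the functional central limit theorem holds if and only if $\alpha\gamma<2H_*$, where $H_*=1/2-(\beta-1)\min(\gamma_1,1)$. Otherwise, for non-integer $1/(\alpha\gamma)$, the rescaled graph converges to a solid band whose width is a step function of $\gamma$. For every hard tapering exponent we find the limit laws of the centered maximum and of the centered minimum. If $H_*<1/6$, then, as $\gamma$ decreases, the limit law of the minimum alternates between the law of the infimum of a Gaussian process and a reflected Fr\'echet law of index $1/(\beta-1)$. The number of alternations tends to infinity as $H_*\to0$.
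\end{abstract}

\section{Introduction}

In \cite{Paul21} Paulauskas studied linear processes in which the innovations and the filter are tapered simultaneously. Let $\theta_i$, $i\in\bz$, be independent and identically distributed (i.i.d.) Pareto variables, $\PP(\theta_i>x)=x^{-\alpha}$ for $x\ge1$, where $0<\alpha<2$. Let $R_i$ be i.i.d.\ standard exponential variables, independent of $\{\theta_i\}$. Put
$$
\zeta_i=\theta_i\ind{\theta_i<b}+(b+R_i)\ind{\theta_i\ge b},\qquad \xi_i=\zeta_i-\EE\zeta_i,
$$
\begin{equation}\label{model}
X_k=\sum_{j=0}^{\lambda}a_j\xi_{k-j},\qquad S_k=\sum_{l=1}^kX_l,\qquad Z_n(t)=\frac{S_{[nt]}}{A_n},\qquad A_n^2=\Var S_n .
\end{equation}
All these variables depend on $n$ through the tapering parameters
\begin{equation}\label{tapers}
b=n^{\gamma},\quad 0<\gamma<1/\alpha,\qquad \lambda=[cn^{\gamma_1}],\quad c>0,\quad 0<\gamma_1\le\infty ,
\end{equation}
where $\gamma_1=\infty$ means that the filter is not tapered. The restriction $\gamma<1/\alpha$ is called hard tapering. It was introduced in \cite{CS} for independent summands and in \cite{Paul20} for linear processes, while tapered filters go back to \cite{SS}. The main result of \cite{Paul21} says that under hard tapering the finite-dimensional distributions (f.d.d.) of $Z_n$ converge to those of a continuous Gaussian process $U$, the same one as for fixed light-tailed innovations. In this sense hard tapering removes the heavy tails.

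We ask whether it also removes them from the trajectory $S_0,\dots,S_n$, and, if not, what this trajectory looks like. The interesting case is that of negative dependence (ND),
\begin{equation}\label{ND}
a_j\sim j^{-\beta},\qquad 1<\beta<3/2,\qquad \sum_{j=0}^\infty a_j=0 .
\end{equation}
We use the notation
$$
d=\beta-1,\quad H=\tfrac12-d,\quad H_*=\tfrac12-d\min(\gamma_1,1),\quad \kappa=\frac1{\alpha\gamma},\quad \psi_j=\sum_{i=0}^ja_i\sim-\frac{j^{-d}}{d},
$$
and denote by $r\ge1$ the integer for which $r<\kappa\le r+1$.

The mechanism is as follows. Call the $i$-th innovation saturated if $\theta_i\ge b$. A saturated innovation displaces $S_{i+j}$ by about $b\psi_j$. Under ND this displacement fades as $j$ grows, so it is not seen at a fixed time. A given pattern of $l$ saturated innovations occurs about $n^{1-l/\kappa}$ times in the sample. Hence every pattern of $r$ of them occurs in every macroscopic time interval, and the best patterns carry the trajectory up by $bw^+$ and down by $bw^-$. Here $w^+$ (respectively, $w^-$) is the sum of the $r$ largest positive (respectively, negative) parts of the numbers $\psi_j$.

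In Section 2 we prove, under (\ref{tapers}) and (\ref{ND}), that $Z_n$ converges in $D[0,1]$ if and only if $\alpha\gamma<2H_*$. Thus the region of hard tapering contains a second boundary, which depends on both tapers. On and beyond this boundary, for non-integer $\kappa$, the graph of $S_k/b$ fills a band of width $w^++w^-$. In Section 3 we find the fluctuations of each edge for all parameters allowed by (\ref{tapers}) and (\ref{ND}). They come from a competition between $U$ and the rare occasions on which a best pattern is helped by one more innovation. When $H_*$ is small, the winner changes many times as $\gamma$ varies. In particular, the centered minimum may converge to $\inf U$ although its centering is larger than $A_n$ by a power of $n$.

The closest earlier work is the preprint \cite{Paul22}. Its Theorem 1 gives convergence in $D[0,1]$ for a tapered filter and fixed innovations with enough moments. Its Remark 3 states, without a detailed proof, that the same strengthening can be made for hard tapered innovations. Theorem \ref{thm1} below shows that under ND this is true only for $\alpha\gamma<2H_*$. For a fixed linear process with $H<1/2$, moments of order about $1/H$ are known to be sufficient \cite{Dav} and necessary \cite{WS,JN} for the invariance principle. For non-tapered heavy-tailed innovations, the failure of tightness caused by the response to a single innovation was studied in \cite{AT,BJL}.

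Several ideas used below are known in other settings. Large deviations of sums of independent truncated heavy-tailed variables are produced by the smallest sufficient number of big summands, see \cite{Chak,KM,CB}. Suprema of Brownian and fractional Brownian motion with Poisson spikes appear in \cite{HW,Wang} as limits for perturbed random walks. Convergence of graphs in the Hausdorff metric replaces a failing functional limit theorem in \cite{JM}. We have not found in the literature the band, the step function centering, or the alternation of limit laws.

\section{Limit theorems for trajectories}\label{sec2}

Conditions (\ref{tapers}) and (\ref{ND}) are assumed unless stated otherwise. The letter $C$ stands for positive constants independent of $n$, and ``w.h.p.'' means ``with probability tending to one''. Intervals $I\subset[0,1]$ are closed and have positive length $|I|$.

The limit $U$ is the continuous centered Gaussian process with stationary increments, $U(0)=0$ and $\Var U(1)=1$, described as follows. For $\gamma_1<1$ it is Brownian motion. For $\gamma_1\ge1$, $\Var U(t)$ is proportional to
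\begin{equation}\label{W}
\int_{-\infty}^\infty(\varphi(x+t)-\varphi(x))^2dx ,
\end{equation}
where $\varphi(x)=(x\wedge c)^{-d}\ind{x>0}$ if $\gamma_1=1$, and $\varphi(x)=x^{-d}\ind{x>0}$ if $\gamma_1>1$. The first process is the tapered fractional Brownian motion of the third kind from \cite{Paul21}. The second is fractional Brownian motion with Hurst parameter $H$.

For each sign put $v_j^\pm=\max(\pm\psi_j,0)$ for $j\ge0$ and $v_j^\pm=0$ for $j<0$. Let $v^\pm_{(1)}\ge v^\pm_{(2)}\ge\dots$ be the successive largest terms of this sequence, counted with multiplicity, and let
$$
w^\pm=v^\pm_{(1)}+\dots+v^\pm_{(r)} .
$$
Only finitely many $v_j^+$ are positive, while $v_j^-\sim j^{-d}/d$. In particular, $w^->0$. Let $\Gamma_n$ be the polygonal line with vertices $(k/n,S_k/b)$, $0\le k\le n$, regarded as a compact subset of the plane.

\begin{teo}\label{thm1}
Suppose that (\ref{tapers}) and (\ref{ND}) hold.

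(a) If $\alpha\gamma<2H_*$, then $Z_n$ converges in distribution to $U$ in $D[0,1]$ with the $J_1$ topology.

(b) If $\alpha\gamma\ge2H_*$, then $\{Z_n\}$ is tight neither in the $J_1$ nor in the $M_1$ topology.

(c) If $\alpha\gamma\ge2H_*$ and $\kappa$ is not an integer, then $\Gamma_n$ converges in distribution, in the Hausdorff metric, to the band
$$
\{(t,y):\ 0\le t\le1,\ -w^-\le y-g_\infty U(t)\le w^+\}.
$$
Here $g_\infty=\lim A_n/b$ is positive and finite if $\alpha\gamma=2H_*$, and is zero if $\alpha\gamma>2H_*$.
\end{teo}

\begin{remark}
We use only the fact that $R_i\ge0$ has a fixed law with all moments finite. Thus Theorems \ref{thm1} and \ref{thm2} also hold for truncated innovations, $R_i=0$.
\end{remark}

{\it Proof of Theorem \ref{thm1}.} We split $S_k/b$ into a part that obeys the invariance principle and a stationary part built from recent innovations. Then we find the extremes of the second part. Put
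$$
q=b^{-\alpha}=n^{-1/\kappa},\quad m=n\wedge\lambda,\quad g=A_n/b,\quad \eta_i=\min(\theta_i/b,1),\quad \bar\eta_i=\eta_i-\EE\eta_i .
$$
Then $nq^r\to\infty$, $nq^{r+1}\le1$, and
\begin{equation}\label{eta}
\PP(\eta_0=1)=q,\qquad \PP(\eta_0>x)\le qx^{-\alpha}\ind{x<1},\quad x>0,
\end{equation}
with equality for $x\ge1/b$. Integration gives $\Var\eta_0\sim\EE\eta_0^2\sim2q/(2-\alpha)$. Also $\xi_i=b\bar\eta_i+\xi_i'$, where the i.i.d.\ centered variables $\xi'_i=R_i\ind{\theta_i\ge b}-q\EE R_i$ have all moments bounded in $n$. Hence $\Var\xi_0\sim b^2\Var\eta_0$.

Let $\bar\psi_j=\psi_{j\wedge\lambda}$ for $j\ge0$ and $\bar\psi_j=0$ for $j<0$. Then $S_k=\sum_i(\bar\psi_{k-i}-\bar\psi_{-i})\xi_i$ and $\Var S_k=V(k)\Var\xi_0$, where
\begin{equation}\label{V}
V(k)=\sum_{j=0}^{k-1}\bar\psi_j^2+\sum_{j\ge0}(\bar\psi_{j+k}-\bar\psi_j)^2 .
\end{equation}
By (\ref{ND}), for $j\ge0$,
\begin{equation}\label{psi}
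|\psi_j|\le C_0(j+1)^{-d},\qquad |\bar\psi_{j+k}-\bar\psi_j|\le C\min\big((j+1)^{-d},k(j+1)^{-1-d}\big)\ind{j<\lambda}.
\end{equation}
Therefore
\begin{equation}\label{Vbound}
V(k)\le Ck(k\wedge\lambda)^{-2d}\le C(k/n)^{2H}nm^{-2d},\qquad 1\le k\le n .
\end{equation}
Let $k/n\to t>0$. If $\gamma_1<1$, then $V(k)=k\psi_\lambda^2+O(\lambda^{1-2d})\sim d^{-2}tn\lambda^{-2d}$. If $\gamma_1\ge1$, then $d^2n^{2d-1}V(k)$ tends to the integral (\ref{W}), by (\ref{psi}) and dominated convergence. So $V(k)/V(n)\to\Var U(t)$, as in \cite{Paul21}, and, with some $C_1,C_2>0$,
\begin{equation}\label{g}
g\sim C_1(nq)^{1/2}m^{-d}\sim C_2\,q^{1/2-\kappa H_*}.
\end{equation}
Thus $g\to\infty$ if $\alpha\gamma<2H_*$, and otherwise $g$ has a limit $g_\infty$ as described in (c).

From (\ref{g}) we get $qg^{-1/d}\le C(nq)^{1-1/(2d)}$ and $g^{-1/d}/m\le C(nq)^{-1/(2d)}$. Both bounds are negative powers of $n$, because $d<1/2$ and $\kappa>1$. We can therefore fix $\e>0$ so small that, for large $n$, the quantities
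$$
u=gn^{-\e},\qquad L=[(C_0/u)^{1/d}]
$$
satisfy $qu^{-1/d}\le n^{-\e}$ and $L\le m$. The value $L=0$ is allowed. Then
\begin{equation}\label{u}
|\psi_j|\le u\ \text{ and }\ |\bar\psi_j|\le u\quad\text{for } j\ge L,\qquad q\sum_{0\le j<L}\psi_j^2\le Cqu^{2-1/d}\le Cu^2n^{-\e}.
\end{equation}
Put $\psi'_j=\bar\psi_j\ind{j\ge L}$ and
$$
Y_k=\sum_{0\le j<L}\psi_j\bar\eta_{k-j},\qquad G_k=\sum_{i\in\bz}(\psi'_{k-i}-\psi'_{-i})\bar\eta_i .
$$
Let $\hat G_n\in C[0,1]$ be the linear interpolation of the values $\hat G_n(k/n)=G_k/g$.

\begin{prop}\label{prop1}
The process $\hat G_n$ converges in distribution to $U$ in $C[0,1]$, and
\begin{equation}\label{dec}
\max_{0\le k\le n}|S_k/b-Y_k-G_k|=o_P(g).
\end{equation}
For each fixed $t$, $Z_n(t)-\hat G_n(t)\to0$ in probability.
\end{prop}

{\it Proof of Proposition \ref{prop1}.} By Rosenthal's inequality and (\ref{Vbound}), the contribution of the variables $\xi_i'$ to $S_k$, $k\le n$, has $L^p$ norm at most $C_pV(n)^{1/2}$ for every $p\ge2$. Its maximum over $k$ is thus $O_P(n^{1/p}V(n)^{1/2})$. For large $p$ this is $o_P(A_n)$, since $A_n$ is of the order $b^{1-\alpha/2}V(n)^{1/2}$. The rest of $S_k$ equals $b(Y_k-Y_0+G_k)$, and $\Var Y_k=o(g^2)$ by (\ref{u}). This proves (\ref{dec}), and also shows that the covariances of $G_{[nt]}/g$ converge to those of $U$. The independent summands of $G_k/g$ are bounded by $2n^{-\e}$, so the f.d.d.\ converge by Lindeberg's theorem.

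The sum of the squared coefficients of $G_{l+k}-G_l$ is
$$
V'(k)=\sum_{j=L}^{L+k-1}\bar\psi_j^2+\sum_{j\ge L}(\bar\psi_{j+k}-\bar\psi_j)^2,
$$
and by (\ref{psi}) it obeys the bound (\ref{Vbound}). Since $|\bar\eta_i|\le1$, Rosenthal's inequality gives, for $1\le k\le n$ and sufficiently large $p$,
$$
\EE\Big|\frac{G_{l+k}-G_l}{g}\Big|^p\le C\,\frac{(qV'(k))^{p/2}+qV'(k)u^{p-2}}{g^p}\le C\Big(\frac kn\Big)^{pH}+Cn^{-\e(p-2)}\le C\Big(\frac kn\Big)^2 .
$$
Kolmogorov's criterion yields tightness of $\hat G_n$. The last assertion follows from (\ref{dec}) and $\Var Y_k=o(g^2)$.
\halmos

We now fix a sign and omit it from $v_j$, $w$ and the quantities defined through them. Put
\begin{equation}\label{h}
\chi=\begin{cases}\alpha&\text{for the sign }+,\\ 1/d&\text{for the sign }-,\end{cases}\qquad
h=\begin{cases}(nq^{r+1})^{1/\chi}&\text{if }v_{(r+1)}>0,\\ 0&\text{if }v_{(r+1)}=0,\end{cases}\qquad s=\max(g,h).
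\end{equation}
Note that $h\le1$, and that $h\to0$ if $\kappa$ is not an integer. The letter $Q$ will always denote a subset of $\bz$ with $r+1$ elements. Define
$$
M(Q)=\max_{k\in\bz}\sum_{i\in Q}v_{k-i}\eta_i,\qquad \Xi_n(I)=\sup_{Q:\,\max Q\in nI}\max(M(Q)-w,0).
$$

\begin{prop}\label{prop2}
For either sign and every interval $I\subset[0,1]$ we have $\Xi_n(I)=O_P(h)$ and
\begin{equation}\label{red}
\max_{k\in nI}(\pm Y_k)=w+\Xi_n(I)+o_P(s).
\end{equation}
\end{prop}

{\it Proof of Proposition \ref{prop2}.} Fix $\delta>0$ and put $z=\delta s$. For large $n$ we have $z\ge u\log^2n$. We call $T_{k,i}=\pm\psi_{k-i}\eta_i$, $k-L<i\le k$, the terms at time $k$. They are independent for fixed $k$. By (\ref{u}), the terms larger than $z$ are exactly those products $v_{k-i}\eta_i$, $i\in\bz$, which are larger than $z$. Denote their sum by $\Sigma'_k$, and denote by $\Sigma''_k$ the sum of the moduli of the terms smaller than $-z$.

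\smallskip
{\it Step 1: a bounded number of terms matter.} By (\ref{u}) and Chebyshev's inequality,
\begin{equation}\label{few}
\sum_i\EE T_{k,i}^2\le Cu^2n^{-\e},\qquad \sum_i\PP(|T_{k,i}|>u)\le Cn^{-\e}.
\end{equation}
Fix an integer $K>1/\e$. The probability that at some time $0\le k\le n$ more than $K$ terms have modulus above $u$ is at most $(n+1)(Cn^{-\e})^{K+1}\to0$. Next,
$$
\pm Y_k-\sum_iT_{k,i}\ind{|T_{k,i}|>u}=\sum_i\big(T_{k,i}\ind{|T_{k,i}|\le u}-\EE T_{k,i}\ind{|T_{k,i}|\le u}\big)-\sum_i\EE T_{k,i}\ind{|T_{k,i}|>u}.
$$
By (\ref{few}), the last sum is $O(u)$. The preceding sum has variance $O(u^2)$ and summands bounded by $2u$. By Bernstein's inequality its modulus exceeds $\frac12u\log^2n$ with probability at most $2\exp(-C^{-1}\log^2n)$. Consequently, w.h.p.,
\begin{equation}\label{approx}
|\pm Y_k-\Sigma'_k+\Sigma''_k|\le(K+1)z\qquad\text{for all }0\le k\le n .
\end{equation}

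{\it Step 2: the level $w$ is reached.} Choose a set $\mathcal J$ of at most $r$ lags, possibly empty, such that $v_j>0$ on $\mathcal J$ and $\sum_{j\in\mathcal J}v_j=w$. Take an arithmetic progression in $nI$, with at least $n/C$ points, whose step exceeds all these lags. Let $N$ be the number of its points $k$ for which $\eta_{k-j}=1$ for all $j\in\mathcal J$. Then $N$ is binomial and $\EE N\ge nq^r/C\to\infty$, so $N/\EE N\to1$ in probability.

Let $N'$ count those of these $N$ points at which $\Sigma_k''>0$. A negative term has its lag outside $\mathcal J$, so $\EE N'\le Cn^{-\e}\EE N$ by independence and (\ref{few}). Thus w.h.p.\ $N'<N$, and there is $k\in nI$ with $\Sigma'_k\ge w-rz$ and $\Sigma_k''=0$. By (\ref{approx}), w.h.p.,
\begin{equation}\label{level}
\max_{k\in nI}(\pm Y_k)\ge w-(K+r+1)z .
\end{equation}
If $v_{(r+1)}=0$, then $\Sigma'_k\le w$ and $\Xi_n(I)=0$. Since $\delta$ is arbitrary, (\ref{approx}) and (\ref{level}) prove the proposition in this case. From now on let $v_{(r+1)}>0$.

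\smallskip
{\it Step 3: sets that exceed the level $w$.} For all $y>0$,
\begin{equation}\label{pi}
\#\{j:v_j>y\}\le y^{-\alpha}\sum_{j:\,v_j>y}v_j^\alpha\le Cy^{-\chi},\qquad \pi(y):=\sum_j\PP(v_j\eta_0>y)\le Cqy^{-\chi}.
\end{equation}
For the sign $+$ the first estimate holds because only finitely many $v_j$ are positive. For the sign $-$ it follows from (\ref{psi}) and $\alpha d<1$. The second estimate follows from the first and (\ref{eta}).

Say that $Q$ is {\it $y$-high} if $M(Q)>w+y$. Put $v_*=v_{(r)}/2$ and $J=\max\{j:v_j>v_*\}$. Suppose that $\sum_{l\in Q}v_{k-l}\eta_l>w+y$, and let $i$ be the index of the smallest summand. Any $r$ summands add up to at most $w$, and any $r-1$ of them to at most $w-v_{(r)}$. Hence the smallest summand exceeds $y$, and the two smallest add up to more than $v_{(r)}$. This gives
\begin{equation}\label{struct}
v_{k-l}\eta_l>y\ \text{ for } l\in Q,\qquad v_{k-l}\eta_l>v_*\ \text{ for } l\in Q\setminus\{i\},\qquad k-J\le\max Q\le k .
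\end{equation}
Summing over $k$, $i$ and $Q\setminus\{i\}$, we obtain
\begin{equation}\label{mu}
\mu_n(y):=n\sum_{Q:\,\max Q=0}\PP(Q\text{ is $y$-high})\le n(J+1)\pi(v_*)^r\pi(y)\le C(h/y)^\chi .
\end{equation}
By stationarity $\PP(\Xi_n(I)>y)\le2\mu_n(y)$, so $\Xi_n(I)=O_P(h)$.

\smallskip
{\it Step 4: conclusion.} We discard two more events. The first is that at some time $0\le k\le n$ there are $r+2$ different terms of which $r$ exceed $v_{(r)}/K$, another one exceeds $z$, and the last one exceeds $u$ in modulus. By (\ref{few}) and (\ref{pi}) its probability is at most
$$
(n+1)\,\pi(v_{(r)}/K)^r\,\pi(z)\,Cn^{-\e}\le C\delta^{-\chi}n^{-\e}.
$$
The second is that some $z$-high set has its maximum within distance $J$ of an endpoint of $nI$. Its probability is at most $C\mu_n(z)/n\to0$. We work outside these events and the exceptional events of Steps 1 and 2.

Suppose that $\Sigma'_k>w$. This sum has at least $r+1$ and at most $K$ summands. After the $r-1$ largest are removed it still exceeds $v_{(r)}$, so its $r$ largest summands exceed $v_{(r)}/K$. As the first event does not occur, we conclude that
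\begin{equation}\label{exact}
\Sigma'_k>w\quad\Longrightarrow\quad \Sigma'_k\text{ has exactly $r+1$ summands and }\Sigma''_k=0 .
\end{equation}

Let $k\in nI$. If $\Sigma'_k>w+z$, then by (\ref{exact}) the indices of its summands form a $z$-high set $Q$. By (\ref{struct}), and because the second event does not occur, $\max Q\in nI$. So in all cases $\Sigma'_k\le w+z+\Xi_n(I)$, and (\ref{approx}) gives
$$
\max_{k\in nI}(\pm Y_k)\le w+\Xi_n(I)+(K+2)z .
$$
Conversely, let $Q$ be $z$-high with $\max Q\in nI$, and let $M(Q)$ be attained at $k$. For the same reasons $k\in nI$, and $\Sigma_k'\ge M(Q)$ by (\ref{struct}). Then (\ref{exact}) and (\ref{approx}) give $\pm Y_k\ge M(Q)-(K+1)z$. Using this if $\Xi_n(I)>z$, and (\ref{level}) otherwise, we get
$$
\max_{k\in nI}(\pm Y_k)\ge w+\Xi_n(I)-(K+r+2)z .
$$
Since $K$ does not depend on $\delta$, this proves (\ref{red}).
\halmos

We return to the theorem. In case (a) we have $g\to\infty$, so Proposition \ref{prop2}, applied with both signs, gives $\max_{0\le k\le n}|Y_k|=o_P(g)$. Now (a) follows from Proposition \ref{prop1}.

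In cases (b) and (c) the sequences $g$ and $s$ are bounded. By (\ref{dec}) and (\ref{red}), for every $0<\tau\le1$,
$$
\sup_{t\le\tau}(-Z_n(t))\ge\frac{w^--o_P(1)}{g}-\sup_{t\le\tau}|\hat G_n(t)| .
$$
Since $w^->0$ and $Z_n(0)=0$, there is $x>0$ such that
$$
\lim_{\tau\to0}\liminf_{n\to\infty}\PP\Big(\sup_{t\le\tau}|Z_n(t)-Z_n(0)|>x\Big)=1 .
$$
Tightness in $J_1$ or in $M_1$ would force this limit to be zero. This proves (b).

In case (c), $h\to0$ for both signs. Divide $[0,1]$ into equal intervals of length $\tau$, and let $\omega(f,\tau)$ denote the modulus of continuity of $f$. By (\ref{dec}) and (\ref{red}), for each of these intervals $I$, uniformly in $t\in I$,
$$
\Big|\max_{k\in nI}(\pm S_k/b)-w^\pm\mp g\hat G_n(t)\Big|\le g\,\omega(\hat G_n,\tau)+o_P(1).
$$
Over $I$ the line $\Gamma_n$ takes all values between $\min_{k\in nI}S_k/b$ and $\max_{k\in nI}S_k/b$. Hence the Hausdorff distance between $\Gamma_n$ and the band $\{(t,y):-w^-\le y-g\hat G_n(t)\le w^+\}$ is at most $C(\tau+\omega(\hat G_n,\tau))+o_P(1)$. Since $\tau$ is arbitrary and $\hat G_n$ is tight, this distance tends to zero in probability. The band depends continuously on $g\hat G_n\in C[0,1]$, so (c) follows from Proposition \ref{prop1}. Theorem \ref{thm1} is proved.
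\halmos

The threshold $2H_*$ increases from $2H$ towards $1$ as $\gamma_1$ decreases from $1$ to $0$. So strong tapering of the filter can restore the invariance principle. It spoils the cancellation $\sum a_j=0$ and thereby increases $A_n$, while $w^\pm$ stay the same.

There is no such threshold for the other two types of dependence in \cite{Paul21}. If $1/2<\beta<1$, put $\ell=m^{1-\beta}$. If $\beta>1$ and $\sum a_j\ne0$, put $\ell=1$. In both cases, for $k\le n$, the coefficients of $S_k$ are $O(\ell)$ and $V(k)\le Ck\ell^2$, while $g$ is of the order $(nq)^{1/2}\ell$. Thus $\ell/g$ is of the order of a negative power of $n$, and the moment estimates in the proof of Proposition \ref{prop1} apply with $L=0$ and give tightness.

\section{Limit theorems for the maximum and the minimum}\label{sec3}

In this section we look at the edges of the trajectory on the scale of their fluctuations. We keep a sign fixed: $+$ corresponds to the maximum and $-$ to the minimum. The limit involves a Poisson process whose intensity is expressed through the best patterns of saturated innovations.

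\begin{definition}
Let $v_{(r+1)}>0$. A set $F\subset\bz$ with $r$ elements is {\it optimal} if the set $\mathcal T(F)=\{k:\sum_{l\in F}v_{k-l}=w\}$ is not empty. For such $F$ and $i\notin F$ we put $e_F(i)=\max_{k\in\mathcal T(F)}v_{k-i}$. The family of optimal sets with $\max F=0$ is denoted by $\mathcal F$.
\end{definition}

If $k\in\mathcal T(F)$, then $v_{k-l}\ge v_{(r)}$ for all $l\in F$, so $F\subset[k-J,k]$. Hence $\mathcal F$ and all $\mathcal T(F)$ are finite. We define a function $\Lambda(x)$, $x>0$, as follows. If $v_{(r+1)}=0$, which is possible only for the sign $+$, let $\Lambda=0$. If $v_{(r+1)}>0$ and $\kappa$ is not an integer, let
\begin{equation}\label{Lam1}
\Lambda(x)=\vartheta^\pm x^{-\chi},\qquad \vartheta^+=\sum_{F\in\mathcal F}\sum_{i\notin F}e_F(i)^\alpha,\qquad \vartheta^-=\frac{d^{-1/d}}{1-\alpha d}\,\#\mathcal F .
\end{equation}
When $v_{(r)}>v_{(r+1)}$, we simply have $\#\mathcal F=1$ and $\vartheta^+=\sum_{l>r}v_{(l)}^\alpha$. If $v_{(r+1)}>0$ and $\kappa=r+1$, let $\nu$ be the measure on $(0,1]$ with density $\alpha y^{-\alpha-1}$ on $(0,1)$ and a unit atom at $1$, and let
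\begin{equation}\label{Lam2}
\Lambda(x)=\sum_{Q:\,\max Q=0}\nu^{\otimes Q}\Big\{(y_i)_{i\in Q}:\ \max_{k}\sum_{i\in Q}v_{k-i}y_i>w+x\Big\}.
\end{equation}
By (\ref{struct}), only finitely many $Q$ contribute to this sum, and only points with all $y_i>x/v_{(1)}$. So the sum is finite. It is positive exactly for $x<v_{(r+1)}$.

Take a Poisson process on $[0,1]\times(0,\infty)$, independent of $U$, for which the mean number of points in $I\times(x,\infty)$ is $|I|\Lambda(x)$. Put $\Phi(t)=x$ if $(t,x)$ is one of its points, and $\Phi(t)=0$ for all other $t$. With $h$ and $s=\max(A_n/b,h)$ from (\ref{h}), the limits
$$
\rho_1=\lim_{n\to\infty}g/s,\qquad \rho_2=\lim_{n\to\infty}h/s
$$
exist by (\ref{g}). If $v_{(r+1)}>0$, then $g/h\sim C_2q^{-\Delta}$, where
\begin{equation}\label{Delta}
\Delta=\kappa H_*-\frac12+\frac{r+1-\kappa}{\chi}.
\end{equation}

\begin{teo}\label{thm2}
Suppose that (\ref{tapers}) and (\ref{ND}) hold, and fix a sign. Then
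\begin{equation}\label{main}
\frac{\max_{k\in nI}(\pm S_k)-bw}{bs}\ \stackrel{d}{\longrightarrow}\ \sup_{t\in I}\big(\pm\rho_1U(t)+\rho_2\Phi(t)\big),
\end{equation}
jointly for any finite number of intervals $I\subset[0,1]$, and jointly with the convergence of the f.d.d.\ of $Z_n$ to those of $U$. In particular:

(a) if $v_{(r+1)}=0$ or $\Delta>0$, then
$$
A_n^{-1}\Big(\max_{0\le k\le n}(\pm S_k)-bw\Big)\stackrel{d}{\longrightarrow}\sup_{0\le t\le1}(\pm U(t));
$$

(b) if $v_{(r+1)}>0$ and $\Delta<0$, then at every continuity point $x>0$ of $\Lambda$
$$
\PP\Big(\max_{0\le k\le n}(\pm S_k)\le bw+xbh\Big)\to e^{-\Lambda(x)};
$$

(c) if $v_{(r+1)}>0$ and $\Delta=0$, then both $\rho_1$ and $\rho_2$ in (\ref{main}) are positive.
\end{teo}

{\it Proof of Theorem \ref{thm2}.} In view of Propositions \ref{prop1} and \ref{prop2}, we need the joint limit of $\hat G_n$ and $\Xi_n/h$. We first compute the mean number $\mu_n$ of high sets, defined in (\ref{mu}). Then we show that these sets are asymptotically Poissonian and independent of $\hat G_n$.

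\begin{prop}\label{prop3}
If $v_{(r+1)}>0$, then $\mu_n(xh)\to\Lambda(x)$ for every $x>0$.
\end{prop}

{\it Proof of Proposition \ref{prop3}.} If $\kappa=r+1$, then $nq^{r+1}=h=1$. The law of $\eta_0$ coincides with $q\nu$ on $(1/b,1]$, so $\mu_n(x)=\Lambda(x)$ as soon as $1/b<x/v_{(1)}$.

Let $\kappa<r+1$ and $y=xh$. Then $y\to0$. Since $\chi\ge\alpha$, we also have $by\ge x(nq^r)^{1/\alpha}\to\infty$. For a $y$-high set $Q$ take $k$ and $i$ as in (\ref{struct}), and put $F=Q\setminus\{i\}$. By the summation used in (\ref{mu}), the configurations with $v_{k-i}\eta_i>\sqrt y$ contribute to $\mu_n(y)$ at most $C(h/\sqrt y)^\chi\to0$. In the remaining configurations
$$
\sum_{l\in F}v_{k-l}\eta_l>w-\sqrt y .
$$
The lags $k-l$, $l\in F$, lie in $[0,J]$, so $\sum_{l\in F}v_{k-l}$ takes values in a fixed finite set with maximum $w$. For large $n$ it must therefore equal $w$, that is, $k\in\mathcal T(F)$. It follows that $\eta_l>1-\sqrt y/v_*$ for all $l\in F$. As $\PP(1-\sqrt y/v_*<\eta_0<1)\le Cq\sqrt y$, the configurations in which one of these $\eta_l$ differs from $1$ contribute at most $Cnq^r\sqrt y\,\pi(y)\to0$.

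Thus, with a total error $o(1)$ in $\mu_n(y)$, the event that $Q$ is $y$-high can be replaced by the union over $i\in Q$ of its subevents
$$
\big\{F=Q\setminus\{i\}\text{ is optimal},\ \ \eta_l=1\text{ for all }l\in F,\ \ e_F(i)\eta_i>y\big\}.
$$
Such an event implies $F\subset[\max Q-J,\max Q]$. If two of them occur, then the whole of $Q$ lies in this interval and $\eta_l=1$ on $Q$. This contributes $O(nq^{r+1})=o(1)$, so we may add the probabilities. Translating $F$ so that $\max F=0$, and using the equality in (\ref{eta}), we get
$$
\mu_n(y)=nq^{r+1}y^{-\alpha}\sum_{F\in\mathcal F}\sum_{i\notin F}e_F(i)^\alpha\ind{e_F(i)>y}+o(1).
$$
For the sign $+$ the double sum equals $\vartheta^+$ for large $n$. For the sign $-$ we have $e_F(i)=0$ for $i>J$ and $e_F(i)\sim|i|^{-d}/d$ as $i\to-\infty$. The inner sum is then equivalent to
$$
\sum_{1\le j\le(dy)^{-1/d}}d^{-\alpha}j^{-\alpha d}\sim\frac{y^\alpha(dy)^{-1/d}}{1-\alpha d}.
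$$
In both cases $\mu_n(y)=\vartheta^\pm nq^{r+1}y^{-\chi}+o(1)=\vartheta^\pm x^{-\chi}+o(1)$.
\halmos

\begin{prop}\label{prop4}
Let $v_{(r+1)}>0$, and let $I_1,\dots,I_p\subset[0,1]$ be intervals with disjoint interiors. Then, in $C[0,1]\times\mathbb R^p$,
$$
\big(\hat G_n,\ \Xi_n(I_1)/h,\dots,\Xi_n(I_p)/h\big)\stackrel{d}{\longrightarrow}\Big(U,\ \sup_{I_1}\Phi,\dots,\sup_{I_p}\Phi\Big).
$$
\end{prop}

{\it Proof of Proposition \ref{prop4}.} We use Chen's characterization of the Poisson law \cite{Chen}, carrying along a functional of $\hat G_n$. By (\ref{mu}), the sets $Q$ for which $\max Q$ is an endpoint of some $nI_l$ can be ignored. Fix $x_1,\dots,x_p>0$ and put $y=h\min_lx_l$. For $Q$ with $\max Q$ in the interior of $nI_l$, let $\iota_Q$ be the indicator that $Q$ is $x_lh$-high. Let $N=\sum_Q\iota_Q$. By Proposition \ref{prop3},
$$
\EE N\to\mu:=\sum_l|I_l|\Lambda(x_l).
$$
It suffices to prove that, for every bounded Lipschitz function $f$ on $C[0,1]$,
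\begin{equation}\label{void}
\EE f(\hat G_n)\ind{N=0}\to e^{-\mu}\,\EE f(U).
\end{equation}

We first show that, uniformly in $Q$ and in the values of $\eta_l$, $l\in Q$,
\begin{equation}\label{overlap}
\PP\big(\text{some $Q'\ne Q$ with $Q'\cap Q\neq\emptyset$ is $y$-high}\ \big|\ \eta_l,\ l\in Q\big)\le\frac C{nq^r}+\frac C{nq}\to0 .
\end{equation}
Let $k$ and $i$ correspond to $Q'$ as in (\ref{struct}). Suppose that $Q'\setminus\{i\}$ meets $Q$. Then $k$ has at most $(r+1)(J+1)$ possible values, and $v_{k-l}\eta_l>y$ for some $l\notin Q$, because $Q'\ne Q$. This has conditional probability at most $C\pi(y)\le C/(nq^r)$. Suppose now that $Q'\setminus\{i\}$ does not meet $Q$. Then $i\in Q$ and $v_{k-i}>y$, so by (\ref{pi}) there are at most $Cy^{-\chi}$ possible values of $k$. For one of them, $r$ indices $l\notin Q$ satisfy $v_{k-l}\eta_l>v_*$. This has conditional probability at most $Cy^{-\chi}\pi(v_*)^r\le C/(nq)$, and (\ref{overlap}) follows.

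For a given $Q$, replace $\eta_l$, $l\in Q$, by independent copies, and denote the new values of $\hat G_n$ and $N$ by $\hat G_n^Q$ and $N^Q$. The pair $(\hat G_n^Q,N^Q)$ has the law of $(\hat G_n,N)$ and is independent of $\iota_Q$. By (\ref{u}),
$$
\sup_t|\hat G_n^Q(t)-\hat G_n(t)|\le2(r+1)n^{-\e}.
$$
We have $N^Q=N-\iota_Q$ unless the event in (\ref{overlap}) occurs before or after the replacement, or $Q$ itself is $y$-high after it. The last event has probability at most $\mu_n(y)/n$. Hence $\PP(N^Q\ne N-1\mid\iota_Q=1)\to0$ uniformly in $Q$.

Put $\phi_n(j)=\EE f(\hat G_n)\ind{N=j}$. For every $j\ge0$ we obtain
$$
(j+1)\phi_n(j+1)=\sum_Q\EE\,\iota_Qf(\hat G_n)\ind{N-1=j}=\sum_Q\EE\iota_Q\;\EE f(\hat G_n^Q)\ind{N^Q=j}+o(1)=\mu\phi_n(j)+o(1).
$$
Thus $\phi_n(j)=\phi_n(0)\mu^j/j!+o(1)$. Since $\EE N$ is bounded, the tails of the series $\sum_j\phi_n(j)$ are small uniformly in $n$. Its sum is $\EE f(\hat G_n)$, which tends to $\EE f(U)$. This gives (\ref{void}).
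\halmos

To finish the proof of the theorem, divide $[0,1]$ into finitely many intervals $I'$ of length at most $\tau$, so that each of the given intervals $I$ is a union of some of them. By (\ref{dec}) and (\ref{red}), the left-hand side of (\ref{main}) differs by at most $\omega(\hat G_n,\tau)+o_P(1)$ from
$$
\max_{I'\subset I}\Big(\frac gs\sup_{I'}(\pm\hat G_n)+\frac{\Xi_n(I')}s\Big).
$$
By Proposition \ref{prop4}, or by Proposition \ref{prop1} if $v_{(r+1)}=0$, these variables converge, jointly with $\hat G_n$, to
$$
\max_{I'\subset I}\Big(\rho_1\sup_{I'}(\pm U)+\rho_2\sup_{I'}\Phi\Big).
$$
This differs from the right-hand side of (\ref{main}) by at most $\omega(U,\tau)$. Letting $\tau\to0$ and using the tightness of $\hat G_n$ (see \cite[Theorem 3.2]{Bill}), we obtain (\ref{main}) jointly with the convergence of $\hat G_n$. The f.d.d.\ of $Z_n$ can be added by the last assertion of Proposition \ref{prop1}. Statements (a)--(c) follow from $g/h\sim C_2q^{-\Delta}$, or from $h=0$. Theorem \ref{thm2} is proved.
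\halmos

Let us see what the theorem says about the minimum as $\gamma$ varies. For the sign $-$ we always have $v_{(r+1)}>0$, and $\Delta=\kappa H_*-1/2+d(r+1-\kappa)$. As a function of $\kappa$, this is linear on each interval $(r,r+1]$ and jumps upwards by $d$ after each integer. Its values at the two ends of $(r,r+1]$ are $rH_*-H$ and $(r+1)H_*-1/2$. Since $H_*\ge H$, for every integer $r$ with $2\le r<1/(2H_*)-1$ it changes sign at the point
$$
\kappa_r=\frac{d(r+1)-1/2}{d-H_*}\in(r,r+1).
$$
For $r<\kappa<\kappa_r$ the variable $(\min_kS_k+bw^-)/A_n$ converges to $\inf_{[0,1]}U$, although $b/A_n\to\infty$. For $\kappa_r<\kappa<r+1$ the variable $-(\min_kS_k+bw^-)/(bh)$ converges to a Fr\'echet law of index $1/(\beta-1)$. Such integers $r$ exist when $H_*<1/6$, and their number tends to infinity as $H_*\to0$.

This Fr\'echet index exceeds $2$ and does not depend on $\alpha$. The reason is seen in the proof of Proposition \ref{prop3}. At the lower edge the additional innovation has size of order $b$ and lies far from the optimal pattern. At the upper edge it must lie close to the pattern and is much smaller than $b$, which gives the index $\alpha$.

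As an example, take $\gamma_1>1$, $a_j=j^{-7/5}$ for $j\ge1$, and $a_0=-\sum_{j\ge1}a_j$. Then $U$ is fractional Brownian motion with $H=1/10$, and the functional limit theorem holds exactly for $\kappa>5$. All $\psi_j$ are negative, so $\max_kS_k/A_n$ converges to $\sup_{[0,1]}U$ for every $\kappa>1$. For the minimum, $w^-=\sum_{j\ge1}\min(j,r)j^{-7/5}$ and $\Delta=(4r-1-3\kappa)/10$. The normalized variable $-\min_kS_k-bw^-$ has the following limits.
\begin{center}
\begin{tabular}{l|l}
values of $\kappa=1/(\alpha\gamma)$ & limit law\\ \hline
$(1,2)\cup(7/3,3)\cup(11/3,4)$ & Fr\'echet law of index $5/2$\\
$(2,7/3)\cup(3,11/3)\cup(4,5)\cup(5,\infty)$ & law of $\sup(-U)$\\
$2,\ 3,\ 4$ & bounded law $e^{-\Lambda}$, with $\Lambda$ from (\ref{Lam2})\\
$7/3,\ 11/3,\ 5$ & law of $\sup(-\rho_1U+\rho_2\Phi)$, $\rho_1,\rho_2>0$
\end{tabular}
\end{center}
In all these cases the f.d.d.\ of $Z_n$ have the same limit.

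\end{document}
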